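# Beyond the Worst Case: Instance-Optimal Private Individual Computation via Shuffling

Claude

*Autonomous unpublished manuscript*

## Abstract

Private Individual Computation (PIC) lets an untrusted server return personalized outputs, such as ride assignments, from shuffled pseudonymous reports. Its accuracy was understood only for one message per user and only in the worst case. This paper determines the cost of PIC on every dataset in every finite metric space, when the server may collude with $t$ users. The cost is the weight of a minimum spanning tree of the data plus the value of a facility location problem, in which opening a site costs the distance to its $t$-th nearest user.

Every mechanism that treats users symmetrically pays a constant fraction of this cost. This includes a trusted curator that outputs only a matching and is designed for the dataset at hand. A single two-round shuffle protocol, with polylogarithmically many messages and exactly one report per user, attains the cost up to polylogarithmic factors, a factor two in $t$, and a small additive term.

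We also obtain the optimal worst-case mean squared error over all protocols on $[0,1]^d$. For $d\ge2$ it is $\tilde\Theta(n^{-2/d}t^{4/(d(d+2))})$, and one round with polynomially many messages attains it. This answers the multi-message question of Wang et al.

## 1 Introduction

Ride hailing, spatial crowdsourcing and location-based social networks must give each participant an answer of their own. The shuffle model of differential privacy (DP) [2, 3] was designed for aggregate statistics. Wang et al. [1] extended it to such services with Private Individual Computation. Each user anonymously submits a noisy report and a one-time public key. The server computes on the reports and addresses each output to a key.

For $n$ users in dimension $d$, their Minkowski Response has mean squared error $\tilde O(n^{-2/(d+2)})$, and no single-message randomizer has a better rate. They leave the multi-message setting open and identify an obstacle, *oversale*: unlinkable messages from one driver may be matched to different riders.

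Behind this problem lies a broader one. How much accuracy does privacy itself cost in individual computation, and how much more is lost by using only a shuffler? Two difficulties arise. A lower bound must cover mechanisms that never form a report, such as a curator who computes the matching directly. A protocol must adapt to the density of the data without being misled by a crowd of colluders.

**Our contributions.** For a dataset $x$, let $R_t(a)$ be the distance from user $a$ to the $t$-th nearest other user. Define

$$\Phi_t(x)=\mathrm{MST}(x)+\min_{\emptyset\ne F\subseteq[n]}\Big\{\sum_{i\in[n]}\min_{a\in F}\rho(x_i,x_a)+\sum_{a\in F}R_t(a)\Big\}.$$

- **A lower bound on every dataset.** Every permutation-equivariant matching mechanism that is private against $t$ colluders has expected travel cost $\Omega(\Phi_t(x))$ on every instance whose riders are $x$ (Theorem 6.1).
- **One protocol that attains it.** In every finite metric space of diameter at most 1, a two-round PIC protocol has total report error $\tilde O(1+\Phi_{2t}(x))$ (Theorem 6.2). Each user owns one report, so there is no oversale.
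- **Optimal worst-case rates.** We determine the minimax error on $[0,1]^d$ for every $1\le t<n/2$ (Theorem 6.4), and attain it in one round (Theorem 7.1). In the plane the mean squared error is $\tilde\Theta(\sqrt t/n)$, against $\tilde\Theta(1/\sqrt n)$ for a single message. When $t=\Theta(n)$, the rate of Minkowski Response cannot be improved by more messages, more rounds, or a trusted curator.

Statistical estimation admits no such pointwise optimality, since a constant mechanism is perfectly private and exact on one dataset. Individual computation is different because the outputs have to be divided among the users. A newcomer competes for the partner of a user at the same location, and the other participants can observe the effect.

**Organization.** Section 2 reviews earlier work and Section 3 collects tools. Section 4 defines the problem. Section 5 gives the protocol, Section 6 its optimality, and Section 7 the one-round result. Section 8 discusses limitations and Section 9 concludes. The appendices contain the remaining proofs.

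## 2 Related Works

### 2.1 Secure Multiparty Computation

Ishai et al. [7] obtain secure summation from anonymity. Beimel et al. [8] emulate any functionality in two shuffle rounds with an honest majority. Bitansky et al. [10] do so in one round when the server colludes with no user. These results emulate a given curator through general secure computation. They do not say which curator is best, or whether one curator is best on all inputs. Our one-round protocol uses the rank encoding of capped sums due to Halevi et al. [9]. Disclosing a value only when enough users share it is also the idea behind STAR [20].

### 2.2 Curator and Local DP Methods

DP against coalitions goes back to Beimel, Nissim and Omri [21]. Private allocation has been studied when all other users collude [11] and when users act alone [12]. Hu, Nguyen and Rahimian [13] match private points to public points under metric privacy.

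Private synthetic data has Wasserstein error about $n^{-1/d}$ [14, 15]. Feldman et al. [16] use tree embeddings for Wasserstein density estimation that is optimal relative to a neighborhood of each instance. We also use noisy counts on a random tree. In those works the synthetic points are not assigned to their owners, so the coalition size plays no role.

### 2.3 Shuffle Model of DP

The closest work is [1], whose lower bound extends that of Balle et al. [4] and concerns single-message randomizers. Our privacy lemma is a form of the blanket and clone arguments [4, 5]. Our first round is a noisy count-min sketch, as in Ghazi et al. [6]. Hiding a user among nearby users recalls crowd-blending privacy [19], but our guarantee is standard DP for all datasets.

## 3 Preliminaries

Throughout, $(\mathbb X,\rho)$ is a metric space of diameter at most 1. It is either finite or the cube $[0,1]^d$ with the $\ell_\infty$ metric and fixed $d$. We assume $n\ge3$, $0<\epsilon\le1$ and $0<\delta\le1/(100n^2)$. Unless stated otherwise, $1\le t<n/2$.

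The notation $\tilde O$ hides a polynomial in $\log(n|\mathbb X|/\delta)/\epsilon$. On the cube, $|\mathbb X|$ is omitted and the polynomial may depend on $d$.

### 3.1 Privacy Definitions

Two random variables are *$(\epsilon,\delta)$-indistinguishable* if, for every event, its probability under either one is at most $e^\epsilon$ times its probability under the other, plus $\delta$.

As in [1], the shuffler is trusted, and corruption is static and semi-honest. A coalition containing the server sees the public coins, its own inputs and coins, and the multiset of honest messages in each round.

**Definition 3.1.** A protocol is *$t$-private* if the following holds for every coalition of the server and at most $t$ users per group. Changing the input of one honest user, called the *victim*, gives $(\epsilon,\delta)$-indistinguishable views.

One-time keys are independent of the inputs and identically distributed. Attaching them is therefore post-processing [1]. We treat them as distinct.

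### 3.2 Hiding in a Pool

A *pool* is the multiset $P$ of independent messages $Y_1,Y_2,\dots$, whose laws may differ. The *overlap* of two messages $a,b$ is $\sum_j\min\{\Pr[Y_j=a],\Pr[Y_j=b]\}$. Put
$$\mu(k)=128k^2\epsilon^{-2}\ln(16k/\delta).$$

**Lemma 3.2 (Swapping).** Let $(V,V')$ be a pair of random multisets independent of $P$. Suppose that $V$ can always be turned into $V'$ by at most $k$ replacements, each exchanging two messages of overlap at least $\mu(k)$. Then $P\uplus V$ and $P\uplus V'$ are $(\epsilon/2,\delta/4)$-indistinguishable.

The proof is in Appendix A.

### 3.3 Hierarchical Partitions

A *tree* of depth $L$ is a sequence of nested partitions of $\mathbb X$. Level 0 is $\{\mathbb X\}$, and the cells at level $\ell$ have diameter at most $2^{-\ell}$. A *node* is a cell together with its level. On the cube we use dyadic cubes. On a finite space we use the following public random tree.

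**Theorem 3.3 (Fakcharoenphol, Rao and Talwar [17]).** There is a random tree such that, for all $a,b\in\mathbb X$, the quantity
$$\tau(a,b)=\sum_{\ell=1}^L2^{-\ell}\,\mathbf 1[a,b\text{ are separated at level }\ell]$$
satisfies $\mathbb E\,\tau(a,b)\le\alpha\rho(a,b)$, where $\alpha=O(\log|\mathbb X|)$.

## 4 Problem Settings

### 4.1 Reports and Matchings

Fix $p\in\{1,2\}$. The case $p=1$ is travel distance, and $p=2$ is squared error. We define two benchmarks, both of which may be run by a trusted curator.

**Definition 4.1.** A *report mechanism* maps $x\in\mathbb X^n$ to random reports $\hat x\in\mathbb X^n$. Its cost is $\sum_i\rho(x_i,\hat x_i)^p$. It is *$t$-private* if, for every set $C$ of at most $t$ users, the multiset of all reports together with $(\hat x_i)_{i\in C}$ is $(\epsilon,\delta)$-DP in the input of each user outside $C$.

For a single-message randomizer and $p=2$, the worst-case expected cost divided by $n$ is the single-report error of [1].

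**Definition 4.2.** A *matching mechanism* maps riders $x\in\mathbb X^n$ and drivers $y\in\mathbb X^n$ to a random perfect matching $\pi$. Its cost is $\sum_i\rho(x_i,y_{\pi(i)})^p$. It is *$t$-private* if, for all sets $C$ of at most $t$ riders and $D$ of at most $t$ drivers, the set of matched pairs in $C\times D$ is $(\epsilon,\delta)$-DP in the input of each other user.

Definition 4.2 asks for very little. The coalition learns only which of its own members were matched to each other. Every $t$-private protocol in which partners can recognize one another meets this definition.

A mechanism is *equivariant* if relabeling the users within a group relabels its output distribution accordingly. A random relabeling makes any mechanism equivariant and preserves privacy. Our lower bounds therefore apply to arbitrary mechanisms, with the cost averaged over the labelings of the given dataset.

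**Lemma 4.3.** Apply a $t$-private report mechanism independently to the riders and the drivers, with realized costs $e$ and $e'$. Shuffle both lists and compute a minimum-cost matching of the reports. This is a $t$-private matching mechanism. Its true cost $c$ satisfies
$$c^{1/p}\le\mathrm{OPT}(x,y)^{1/p}+2e^{1/p}+2e'^{1/p},$$
where $\mathrm{OPT}$ is the non-private optimum.

*Proof.* Given the two multisets and its own reports, a coalition can sample the shuffled lists together with its own positions. Its matched pairs are thus a post-processing. By Minkowski's inequality, the $p$-th roots of the true and reported costs of any matching differ by at most $e^{1/p}+e'^{1/p}$. Apply this to the computed matching and to an optimal one. ∎

### 4.2 The Cost of a Dataset

For general $p$, define $\Phi_t(x)$ as in Section 1 with every distance raised to the power $p$. This applies to the spanning tree edges, the terms $\rho(x_i,x_a)$, and the terms $R_t(a)$.

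The spanning tree pays for hiding how many users lie on each side of a gap in the data. The facility term pays for resolving locations. All $t$ users nearest to a site might collude, so some user from farther away must occasionally appear there.

For example, if the users occupy $k$ distinct points, then $\Phi_t(x)\le2k$ for all $n$ and $t$.

## 5 A Concrete Protocol

### 5.1 The Protocol

Take a tree of depth $L=\lceil\log_2n\rceil$ with $N$ nodes. A node $v$ at level $\ell$ has weight $w_v=2^{-p\ell}$ and contains $n_v$ users. As a report, $v$ stands for a fixed point of its cell. Set
$$H=\lceil\log_2(8N/\delta)\rceil,\qquad b=\lceil6L\,\mu(LH)\rceil,\qquad \Delta=b/L,$$
$$\mu=\mu(2L),\qquad \kappa=\Delta+9(L+1)\mu .$$
All five quantities are $\tilde O(1)$. If $n<\kappa$, everyone reports the root. Otherwise each group proceeds as follows.

1. **Counting.** The public coins specify independent hash functions $h_1,\dots,h_H$ from nodes to $[2nL]$, each pairwise independent. For every $r\in[H]$, a user sends $(r,h_r(v))$ for each non-root node $v$ containing the user's point. The user also sends $b$ messages $(r,U)$ with independent uniform $U\in[2nL]$. All messages are shuffled.

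2. **Planning.** Let $\hat n_v$ be the minimum over $r$ of the number of messages $(r,h_r(v))$. Put $m_{\rm root}=n$. For any other $v$, let $m_v$ be the minimum of $\hat n_u-\Delta$ over $u=v$ and the non-root ancestors $u$ of $v$. The server publishes the following plan.
   - A node $v$ is *heavy* if it is the root or $m_v\ge3t/2+4\kappa$.
   - The *sponsor* $s(v)$ of a non-root node is its lowest heavy proper ancestor.
   - A node $v$ is *open* if it is the root or $m_vw_v\ge\kappa w_{s(v)}$.
   - The *menu* $M(u)$ of a heavy node $u$ consists of $u$ and the open nodes that it sponsors.

3. **Reporting.** Each user selects one node. For every heavy $u$ containing the user's point, each member of $M(u)$ is assigned probability $3\mu/m_u$. The remaining probability goes to the deepest open node containing the point. If the assigned probabilities exceed 1, the user selects the root. The selected node is sent through the shuffler with a one-time public key.

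4. **Computing.** As in [1], the server evaluates the task on the reports and posts each output encrypted under the corresponding key.

**Remark 1.** The messages of Step 1 carry no keys and are never matched. Step 3 produces exactly one report per user, which rules out oversale. Each user sends $H(L+b)+1=\tilde O(1)$ messages.

### 5.2 Security Analysis

**Theorem 5.1 (Differential Privacy).** The protocol is $t$-private.

A heavy node contains many honest users, whichever $t$ users collude. These users make the entries of its menu interchangeable. Following sponsors connects every possible report to the root in at most $L$ steps, so Lemma 3.2 applies. Appendix A gives the proof.

## 6 Optimal Accuracy

### 6.1 Bounds on Every Dataset

**Theorem 6.1 (Error Lower Bounds).** Let $1\le t\le n-1$ and $p\in\{1,2\}$. On every instance $(x,y)$, every equivariant $t$-private matching mechanism has expected cost at least
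$$\max\{\Phi_t(x),\Phi_t(y)\}/200 .$$
On every dataset $x$, every equivariant $t$-private report mechanism has expected cost $\Omega(\Phi_t(x))$.

The proof moves a victim onto the location of another rider. Equivariance forces the two to be treated alike, and privacy carries the consequences back to the original instance. This yields linear constraints on the matching probabilities, which we round to a facility set and a spanning tree. No accuracy is assumed on any other instance. Appendix B gives the proof.

**Theorem 6.2 (Error Upper Bounds).** Let $\mathbb X$ be finite and $p=1$. On every dataset $x$, the protocol of Section 5 has expected report cost $\tilde O(1+\Phi_{2t}(x))$.

Appendix C gives the proof. Together with Lemma 4.3, these two theorems give our main result.

**Corollary 6.3 (Instance Optimality).** In every finite metric space there is a $t$-private two-round shuffle protocol for matching, with $\tilde O(1)$ messages per user, that has the following property. For every instance $(x,y)$ and every equivariant $2t$-private matching mechanism $\mathcal M$, the expected travel cost of the protocol is at most
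$$\mathrm{OPT}(x,y)+\tilde O\big(1+\mathbb E[\text{travel cost of }\mathcal M\text{ on }(x,y)]\big).$$

The competitor $\mathcal M$ may be chosen after the instance. The additive term is $\tilde O(1/n)$ per user.

### 6.2 Worst-Case Rates

Put
$$T(n,t)=t^{\frac d{d+p}}\,(n/t)^{\max\{0,\,1-p/d\}} .$$

**Theorem 6.4 (Minimax Error).** Let $\mathbb X=[0,1]^d$ and $p\in\{1,2\}$.

1. The protocol of Section 5 has expected report cost $\tilde O(T(n,t))$ on every dataset.
2. Every $t$-private report mechanism has expected cost $\Omega(T(n,t))$ on some dataset.
3. Every $t$-private matching mechanism has expected cost $\Omega(T(n,t))$ on some instance with $\mathrm{OPT}=0$.

The table lists the resulting optimal cost per user for $d\ge2$, up to $\tilde O(1)$ factors.

| Coalition size | Travel distance | Squared error |
|---|---|---|
| $t=\tilde O(1)$ | $n^{-1/d}$ | $n^{-2/d}$ |
| general $t$ | $n^{-1/d}\,t^{1/(d(d+1))}$ | $n^{-2/d}\,t^{4/(d(d+2))}$ |
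| $t=\Theta(n)$ | $n^{-1/(d+1)}$ | $n^{-2/(d+2)}$ |

Multiple messages thus improve the worst-case exponent of [1] exactly when the coalition is polynomially smaller than the population.

## 7 A One-Round Protocol

The users in Section 5 read the plan before they report. The worst-case rate does not require this interaction.

**Theorem 7.1 (One Round).** Let $\mathbb X=[0,1]^d$ and $p\in\{1,2\}$. There is a $t$-private one-round shuffle protocol from which, except with probability $\delta$, the server obtains exactly one keyed report per user. Its expected report cost is $\tilde O(T(n,t))$ on every dataset. The communication per user is polynomial in $n$, $\log(1/\delta)$ and the key length.

Each user deposits successively finer descriptions of its location under one key. A description becomes readable only if enough users are nearby, and the server keeps the finest readable one. A coalition can unlock more by withdrawing its own messages, and the thresholds allow for this. Appendix D gives the construction and the proof.

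## 8 Discussions

**Scope of optimality.** The pointwise upper bound is proved for travel distance. For squared error we prove the pointwise lower bound and the worst-case upper bound. All costs are summed over users, so an isolated user may receive a coarse report. The polylogarithmic factors are large, and we make no claim about practical parameter ranges.

**Post-computation communication.** Theorems 5.1 and 7.1 cover the computation and the delivery of its outputs. They do not cover identities or exact locations that partners later disclose to one another. The lower bounds remain valid under any such additional leakage.

**Open questions.** We do not know whether one round with $\tilde O(1)$ messages attains $T(n,t)$ for small $t$. Nor do we know an efficient one-round protocol that is instance-optimal.

## 9 Conclusion

The cost of privacy in metric matching is described on each dataset by a spanning tree and a facility location problem. A trusted curator cannot avoid this cost, and a shuffle protocol that computes on plaintext reports comes within polylogarithmic factors of it. In the worst case, the size of the coalition determines how far multi-message PIC can improve on a single message.

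## A Privacy Proofs

### A.1 Proof of Lemma 3.2

Put $\epsilon_0=\epsilon/(2k)$, and let $a\ne b$ have overlap at least $\mu(k)$. Write each $Y_j$ as a mixture whose first component is uniform on $\{a,b\}$ and has weight $2\min\{\Pr[Y_j=a],\Pr[Y_j=b]\}$. Reveal which messages use the first component, and reveal the values of all other messages.

Let $Z$ messages use the first component. Then $\mathbb EZ\ge2\mu(k)$, so $Z\ge\mu(k)$ except with probability $e^{-\mu(k)/4}$.

Distinguishing $P\uplus\{a\}$ from $P\uplus\{b\}$ now amounts to distinguishing $B+1$ from $B$, where $B\sim\mathrm{Bin}(Z,1/2)$. The likelihood ratio at the outcome $B+1$ is $(B+1)/(Z-B)$. By Hoeffding's inequality, $B\le Z/2+\epsilon_0Z/8$ except with probability $e^{-\epsilon_0^2Z/32}$. Since $Z\ge8/\epsilon_0$, the ratio is then at most
$$\frac{1+\epsilon_0/2}{1-\epsilon_0/4}\le e^{\epsilon_0}.$$

The two failure probabilities sum to at most $\delta/(8k)$, and the argument is symmetric in $a$ and $b$. Adding the other elements of $V$ is post-processing. A chain of $k$ replacements therefore has parameters $\epsilon/2$ and $ke^{\epsilon/2}\delta/(8k)\le\delta/4$. Averaging over $(V,V')$ completes the proof. ∎

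### A.2 Two-Stage Composition

**Lemma A.1.** Suppose the first-stage outputs on $x$ and $x'$ are $(\epsilon/2,\delta/4)$-indistinguishable. Suppose the second-stage outputs are too, given any first-stage output in a set $G$ with $\Pr_x[G]\ge1-\delta/4$. Then every event $S$ satisfies $\Pr_x[S]\le e^\epsilon\Pr_{x'}[S]+3\delta/4$.

*Proof.* Let $f$ and $f'$ be the probabilities of $S$ given the first-stage output, under $x$ and $x'$. On $G$ we have $f\le\min\{1,e^{\epsilon/2}f'\}+\delta/4$. Apply the first-stage guarantee to the $[0,1]$-valued function $\min\{1,e^{\epsilon/2}f'\}$. ∎

### A.3 Proof of Theorem 5.1

Fix the tree, the coalition, and datasets $x,x'$ differing at the victim. There are at least $n-t-1\ge n/3$ other honest users.

**Accuracy of the counts.** Call the counts *good* if $n_v-\Delta\le m_v\le n_v$ for all $v$, where $n_v$ refers to $x$.

There are at most $nL$ nonempty non-root nodes. Under each $h_r$, a given node collides with another nonempty node with probability at most $1/2$. So, except with probability $N2^{-H}\le\delta/8$, every node has a row without such a collision.

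Each of the $2nLH$ possible messages receives $\Delta/2$ uniform messages in expectation. It receives more than $\Delta$ with probability at most $e^{-\Delta/6}\le e^{-\mu(LH)}\le\delta/(16nLH)$.

Hence, with probability at least $1-\delta/4$, we have $n_v\le\hat n_v\le n_v+\Delta$ for every non-root $v$. The counts are then good, because ancestors contain at least as many users as their descendants.

**First round.** Fix the hash functions. Two messages in the same row have overlap at least $(n/3)\,b/(2nL)\ge\mu(LH)$. Changing the victim's input replaces at most $LH$ messages, each within its row. Lemma 3.2 applies.

**Second round.** Assume that the counts are good. For every node $u$, summing level by level over its proper descendants gives
$$\sum_{v\text{ below }u}n_vw_v\le n_uw_u. \tag{1}$$

A heavy node $u$ has $m_u\ge\kappa$ and $n_u\le2m_u$. Each open node $v$ that it sponsors has $n_vw_v\ge\kappa w_u$. By (1),
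$$|M(u)|\le1+n_u/\kappa\le3m_u/\kappa .$$
At any point of $\mathbb X$, the probabilities assigned in Step 3 thus sum to at most $9(L+1)\mu/\kappa\le1$.

A heavy node $u$ contains at least $m_u-t-1\ge m_u/3$ honest users other than the victim. Any two members of $M(u)$ therefore have overlap at least $\mu$.

The parent of a heavy non-root node $v$ is heavy, and $m_vw_v\ge4\kappa w_v\ge\kappa w_{s(v)}$. So every heavy node is open, and every possible report is open. An open non-root node $v$ shares a menu with $s(v)$. Any two possible reports are thus connected, through the root, by at most $2L$ replacements. Lemma 3.2 applies again.

Lemma A.1 combines the two rounds, and the same argument holds with $x$ and $x'$ exchanged. Step 4 is post-processing. ∎

## B Proof of Error Lower Bounds

### B.1 Proof of Theorem 6.1

Let $q_{ij}$ be the probability that rider $i$ is matched to driver $j$ on $(x,y)$. Write $q(A,B)=\sum_{i\in A,\,j\in B}q_{ij}$. Let $W_i$ be the expected cost of rider $i$, and let $W=\sum_iW_i$. We bound $\Phi_t(x)$; the drivers are symmetric.

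**Step 1: two constraints.** Take distinct riders $i,a$, and let $x'$ be $x$ with $x_i$ replaced by $x_a$. Write $q'$ for the matching probabilities on $(x',y)$. Equivariance gives $q'_{ij}=q'_{aj}$ for all $j$.

First, let $C$ be a set of $t$ riders containing $a$, and choose $i\notin C$. The coalition consisting of $C$ and driver $j$ observes whether $j$ is matched to $a$. It also observes whether $j$ is matched outside $C$. Applying privacy twice,
$$q(\bar C,j)\ge e^{-\epsilon}\big(q'(\bar C,j)-\delta\big)\ge e^{-\epsilon}(q'_{aj}-\delta)\ge e^{-2\epsilon}q_{aj}-2\delta .$$
Summing over any set $D$ of drivers gives
$$q(\bar C,D)\ge e^{-2}q(a,D)-2n\delta. \tag{2}$$

Second, let $A$ be a nonempty proper subset of the riders and $B$ any set of drivers. We claim that
$$q(A,\bar B)+q(\bar A,B)\ge1/6. \tag{3}$$
If $|A|\ne|B|$, the left side is at least 1. Otherwise choose $a\in A$ and $i\notin A$. Some rider in $A\cup\{i\}$ is always matched outside $B$, so
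$$1\le q'(A,\bar B)+q'(i,\bar B)\le2q'(A,\bar B).$$
Apply privacy to each pair in $A\times\bar B$ separately and sum. This gives $q(A,\bar B)\ge e^{-1}(1/2-n^2\delta)\ge1/6$.

**Step 2: the facility term.** We use the filtering method of [18]. Let $r_i=(2W_i)^{1/p}$, and let $D_i$ be the set of drivers within distance $r_i$ of $x_i$. Markov's inequality gives $q(i,D_i)\ge1/2$.

Scan the riders in increasing order of $r_i$. Add a rider to $F$ if its set $D_i$ is disjoint from the sets of the riders already added. Every rider $i$ is then within $2r_i$ of a member of $F$. The total connection cost is at most $2^{p+1}W$.

Members $a\in F$ with $R_t(a)\le2r_a$ also have total opening cost at most $2^{p+1}W$. For any other $a\in F$, let $C$ consist of $a$ and its $t-1$ nearest other riders. Every pair in $\bar C\times D_a$ has length at least $R_t(a)/2$. By (2),
$$q(\bar C,D_a)\ge e^{-2}/2-2n\delta\ge e^{-2}/4 .$$
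Thus $R_t(a)^p$ is at most $4e^22^p$ times the expected cost of the drivers in $D_a$. These sets of drivers are disjoint, so the facility term is at most $(4+4e^2)2^pW$.

**Step 3: the spanning tree.** Join two riders when their distance is at most $r$, and let $K(r)$ be the number of components. A minimum spanning tree has exactly $K(r)-1$ edges longer than $r$.

Suppose $K(r)\ge2$. For each component $A$, let $B$ be the set of drivers within $r/2$ of $A$. These sets are disjoint. Every pair counted in (3) is longer than $r/2$, and each pair is counted for at most two components. Hence the expected number of matched pairs longer than $r/2$ is at least $K(r)/12$. Integrating against $d(r^p)$ gives $\mathrm{MST}(x)\le12\cdot2^pW$.

Altogether $\Phi_t(x)\le(16+4e^2)2^pW\le200W$.

**Step 4: reports.** Lemma 4.3 turns an equivariant report mechanism into an equivariant matching mechanism. On $(x,x)$, its expected cost is at most $4^p$ times the expected report cost on $x$. ∎

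### B.2 Proof of Theorem 6.4, Parts 2 and 3

Let $g=\lfloor t^{1/(d+p)}\rfloor$. Let $k=\lfloor(n/2t)^{1/d}\rfloor$ if $d>p$, and $k=1$ otherwise. Put $h=1/(2k)$.

For each $z\in\{0,\dots,k-1\}^d$, form a cluster with sites $2hz+(h/g)\{0,\dots,g-1\}^d$. Place $g^p$ users at each site. This uses at most $n/2$ users. Place the rest at $(1,\dots,1)$.

A cluster has at most $t$ users and is at distance at least $h$ from all other users. Opening a facility at one of its sites therefore costs at least $h^p$. At a site without a facility, the users pay at least $g^p(h/g)^p=h^p$ in total. Hence
$$\Phi_t(x)\ge k^dg^dh^p=\Omega(T(n,t)).$$

Make the mechanism equivariant by random relabeling, and apply Theorem 6.1 to $x$ or to $(x,x)$. Some labeling of this instance has the claimed cost for the original mechanism. ∎

## C Proof of Error Upper Bounds

If $n<\kappa$, the cost is at most $\kappa$. Counts that are not good contribute at most $n\delta\le1$ to the expected cost. We may therefore assume that $n\ge\kappa$ and that the counts are good.

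### C.1 Cost on a Fixed Tree

Put $\theta'=3t/2+5\kappa$. Call a node *crowded* if it is the root or $n_v\ge\theta'$. Crowded nodes are heavy. For a non-root node $v$, let $A(v)$ be its lowest crowded proper ancestor, so that $w_{s(v)}\le w_{A(v)}$. Define
$$\psi_v=\min\{n_vw_v,\,w_{A(v)}\},\qquad\Psi=\sum_{v\ne\rm root}\psi_v .$$

**Lemma C.1.** The expected report cost is $O(\kappa)(1+\Psi)$.

*Proof.* An open non-root node has $w_{s(v)}\le n_vw_v$, and hence $w_{s(v)}\le\psi_v$. A report drawn from $M(u)$ costs at most $w_u$. Since heavy nodes are open, the expected cost of all reports drawn from menus is at most
$$\sum_{u\text{ heavy}}n_u\frac{3\mu}{m_u}|M(u)|\,w_u\le6\mu(1+2\Psi).$$

Every other user reports the deepest open node containing its point. Those reporting at level $L$ pay at most $n2^{-L}\le1$ in total. Each remaining user lies in a non-open child $v$ of the reported node and pays at most $2^pw_v$. For such a $v$,
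$$n_vw_v\le m_vw_v+\Delta w_v\le2\kappa w_{s(v)},$$
so $n_vw_v\le2\kappa\psi_v$. These users pay at most $8\kappa\Psi$ in total. ∎

Let $c(v)$ be the child of $A(v)$ on the path to $v$. If $c(v)\ne v$, then $c(v)$ is not crowded.

### C.2 Proof of Theorem 6.2

Let $\Sigma$ be the total weight of the nonempty non-root nodes. Those containing all users have total weight at most 1. Every other nonempty node is crossed by an edge of a fixed minimum spanning tree. An edge crosses two nodes at each level where its endpoints are separated. Theorem 3.3 gives
$$\mathbb E\,\Sigma\le1+2\alpha\,\mathrm{MST}(x).$$

Nodes with $c(v)=v$ contribute at most $2\Sigma$ to $\Psi$. We bound the contribution of the remaining nodes in two cases.

**Case $t\le20\kappa$.** Here $\theta'\le35\kappa$. By (1), the remaining nodes with $c(v)=u$ contribute at most $n_uw_u\le35\kappa w_u$. Their total is at most $35\kappa\Sigma$.

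**Case $t>20\kappa$.** Here $\theta'<7t/4$. Let $F$ be optimal in $\Phi_{2t}(x)$, and let $f(i)\in F$ be nearest to user $i$. Nodes containing no member of $F$ contribute at most $\sum_i\tau(x_i,x_{f(i)})$. In expectation this is at most $\alpha$ times the connection cost.

Now suppose $v$ contains $a\in F$ and $c(v)\ne v$. Let $N_a$ be the set of the $2t$ nearest other users to $a$. At least $t/4$ of them lie outside $c(v)$. Each of these is at $\tau$-distance at least $w_{c(v)}$ from $x_a$. Hence
$$\psi_v\le2w_{c(v)}\le\frac8t\sum_{j\in N_a}\tau(x_a,x_j).$$
The right side has expectation at most $16\alpha R_{2t}(a)$, and at most $L$ non-root nodes contain $a$.

In both cases $\mathbb E\,\Psi=\tilde O(1+\Phi_{2t}(x))$. Lemma C.1 completes the proof. ∎

### C.3 Proof of Theorem 6.4, Part 1

Let $u$ be a child of a crowded node. The nodes with $c(v)=u$ contribute at most
$$2^pw_u+w_u\sum_{j\ge1}\min\{\theta'2^{-pj},\,2^{p+dj}\}=O\big(\theta'^{\,d/(d+p)}w_u\big)$$
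to $\Psi$. A crowded node has at most $2^d$ children and contains at least $t$ users.

In a partition into cubes of side $1/s$, the cubes containing at least $t$ users have total weight at most
$$\min\{s^d,\,n/t\}\,s^{-p}\le(n/t)^{\max\{0,\,1-p/d\}}. \tag{4}$$
Summing over the levels and using $\theta'=\tilde O(t)$ gives $\Psi=\tilde O(T(n,t))$. Apply Lemma C.1. ∎

## D Proof of Theorem 7.1

### D.1 Boxes That Open for a Crowd

We use the following result of [7]. Suppose between 2 and $n$ users each split an element of a prime field $\mathbb F$ into $O(\log(n|\mathbb F|/\eta))$ uniformly random additive shares, and all shares are shuffled. Then any two inputs with the same sum give outputs at statistical distance at most $\eta$. We sum vectors coordinatewise in this way, using tagged messages.

Suppose each user holds one bit for every non-root node $v$. Let $E_v$ be the sum of these bits. Let $\bar E_v$ be the sum of the honest users' bits plus the number of corrupted users.

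A *box* has a list of conditions of the form $E_v\ge\Theta$, with integers $1\le\Theta\le n$. Each user places at most one item in each box.

**Lemma D.1.** For polynomially many nodes, boxes and conditions, there is a one-round shuffle protocol with polynomial communication and the following properties.

1. Except with probability $\delta/16$, the server learns every $E_v$ and the multiset of items in each box whose conditions all hold.
2. The coalition's view can be simulated within statistical distance $\delta/16$. The simulator needs only the coalition's inputs, the numbers $\bar E_v$, and the honest multisets in the boxes whose conditions all hold with $\bar E$ in place of $E$.

*Proof.* Encode items as nonzero elements of a prime field $\mathbb F$ with $|\mathbb F|>n$, and encode the absence of an item as 0. For each box, a user with value $y$ forms $(y,y^2,\dots,y^n)$. By Newton's identities, the sum of these vectors determines the multiset. If the box has no conditions, the vectors are summed directly. Otherwise each user splits each coordinate into uniform additive shares, one for each condition.

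Consider a share $a$ belonging to the condition $E_v\ge\Theta$, and put $D=n-\Theta+1$. The user forms the $D\times D$ matrix with $a$ in position $(D,D)$ and zeros elsewhere. If the user's bit for $v$ is 0, the user adds $\xi\zeta^{\top}$ for fresh uniform $\xi,\zeta\in\mathbb F^D$. All these matrices, and all the bits, are summed securely.

For the first property, suppose $E_v\ge\Theta$. The mask is then a sum of $J=n-E_v<D$ matrices of rank at most one. Its leading $J\times J$ block is invertible except with probability $O(1/|\mathbb F|)$. Its minor on rows and columns $\{1,\dots,J,D\}$ vanishes. This determines the $(D,D)$ entry of the mask, and hence the sum of the shares.

For the second property, secure summation reduces the view to the sums over honest users. If $\bar E_v<\Theta$, then $n-\bar E_v\ge D$ honest users contribute masks. Their vectors $\xi$ span $\mathbb F^D$ except with probability $O(1/|\mathbb F|)$. In that event the honest matrix is uniform and independent of the shares.

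If $\bar E_v\ge\Theta$, the honest matrix can be simulated from $\bar E_v$ and the honest sum of the shares. In a box with a failing condition, the share sums for the other conditions are jointly uniform. In a box with none, they are a uniform sharing of the honest power sums.

Take $|\mathbb F|$ and $1/\eta$ at least $\mathrm{poly}(n)/\delta$, and apply a union bound. ∎

### D.2 The Protocol

We now redefine the parameters. Let $\beta=\lceil\log_2n\rceil$ and $L=\lceil\log_\beta n\rceil$. The nodes at level $\ell$ are the cubes of side $\beta^{-\ell}$, with weight $w_v=\beta^{-p\ell}$. Let $N$ be the number of nodes, and set
$$\mu=\mu(2L),\qquad\nu=6\mu+3\ln(8N/\delta),\qquad\Delta=2\nu,\qquad\Lambda=32L(L+1)\mu,$$
$$\theta=\lceil2(t+\Delta+1)+\Lambda\rceil,\qquad\theta_0=\min\{\theta,n\},\qquad g=\lfloor(\theta_0/\Lambda)^{1/(d+p)}\rfloor .$$
If $n<\max\{\nu,\Lambda\}$, everyone reports a fixed point. Otherwise divide each node into $g^d$ equal *subcubes*. A user whose point lies in the nodes $v_0,\dots,v_L$ takes the following steps, with independent coins.

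1. For each non-root node, set a bit indicating whether the point lies in it. With probability $\nu/n$, independently for each node, replace the bit by a uniform one.
2. Draw independent thresholds $\Theta_1,\dots,\Theta_L\in\{\theta,2\theta,4\theta,\dots\}$ with $\Pr[\Theta_\ell\ge2^j\theta]=2^{-j}/L$ for $j\ge1$.
3. With probability $g^{-p}$, choose a uniform level $\ell\in\{0,\dots,L\}$ and a uniform point $z\in v_\ell$. Otherwise let $z$ be the true point.
4. For each $\ell\ge0$ with $\Theta_1,\dots,\Theta_\ell\le n$, place an item in the box labeled $(v_\ell,\Theta_1,\dots,\Theta_\ell)$. Its conditions are $E_{v_j}\ge\Theta_j$ for $1\le j\le\ell$. The item consists of the user's one-time key and the level-$\ell$ subcube containing $z$.

There are at most $N(\beta+1)^L=\mathrm{poly}(n)$ boxes.

A user *stops* at the deepest node $v$ whose box opens. The user's report is a point of the disclosed subcube if that subcube lies in $v$. Otherwise it is any fixed point of $v$.

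We use three properties of the thresholds:
$$\Pr[\Theta_1=\dots=\Theta_L=\theta]\ge\tfrac12,\qquad \Pr[\Theta_\ell>e]=1\ \ (e<\theta),\qquad\frac{\theta}{2Le}\le\Pr[\Theta_\ell>e]\le\frac\theta e\ \ (e\ge\theta). \tag{5}$$

By a Chernoff bound, except with probability $Ne^{-\nu/3}\le\delta/8$, at most $\Delta$ users replace their bit at each node.

### D.3 Privacy

**First stage: the sums.** Regard the honest bits as a pool of messages $(v,0)$ and $(v,1)$. These two messages have overlap at least $(n/3)\,\nu/(2n)\ge\mu$. Under the natural coupling, changing the victim's input changes at most $2L$ bits. Lemma 3.2 therefore applies to $\bar E$.

**Second stage: the boxes.** Fix $\bar E$ such that every honest sum is within $\Delta$ of the number of honest users in that node under $x$. In this part, stopping is defined using $\bar E$.

Give each honest user a *symbol* $(v,\sigma)$. Here $v$ is the stopping node. The entry $\sigma$ is the subcube of $v$ containing $z$, or $\bot$ if $z\notin v$.

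The contents of the open boxes are a post-processing of the multiset of symbols. Indeed, given a symbol, the visible thresholds are independent, each conditioned only on $\Theta_j\le\bar E_{v_j}$. If $\sigma\ne\bot$, it determines the coarser subcubes. If $\sigma=\bot$, then $z$ was drawn from a proper ancestor of $v$, and its conditional law does not depend on the user's position within $v$.

Call $v$ *reachable* if $\bar E_u\ge\theta$ for every non-root node $u$ on the path to $v$, including $v$. Under either input, the victim stops at a reachable node. For a user in a node $v$, every possible value of $\sigma$ has probability at least
$$\omega=\frac{1}{2(L+1)g^{d+p}},$$
independently of the thresholds.

Let $v$ be a reachable non-root node. It contains at least $\bar E_v-t-\Delta-1\ge\bar E_v/2$ honest users other than the victim. Each child $c$ of $v$ has $\bar E_c\le\bar E_v+2\Delta\le2\bar E_v$. By (5), each of these users stops at $v$ with probability at least $\theta/(8L\bar E_v)$. The same bound holds for stopping at the parent of $v$. Hence any possible symbol at $v$ and any possible symbol at its parent have overlap at least
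$$\frac{\bar E_v}2\cdot\frac{\theta}{8L\bar E_v}\cdot\omega=\frac{\theta}{32L(L+1)g^{d+p}}\ge\mu .$$

Every user stops at the root with probability at least $\Pr[\Theta_1>n]\ge\theta_0/(2Ln)$. Two possible symbols at the root therefore have overlap at least $\theta_0\omega/(6L)\ge\mu$.

Every possible symbol of the victim is thus within $L$ replacements of one fixed symbol at the root, and Lemma 3.2 applies. Lemma A.1 combines the two stages with additive error $3\delta/4$. The simulation in Lemma D.1 adds at most $(1+e^\epsilon)\delta/16\le\delta/4$. The protocol is $t$-private.

### D.4 Accuracy

The failure events contribute at most $n\delta\le1$. Assume that $|E_v-n_v|\le\Delta$ for every non-root $v$. Users then stop only at nodes containing at least $t$ users. Those stopping at level $L$ pay at most 1 in total.

By (5), each child of a node $v$ supplies at most $2\theta$ users who stop at $v$, in expectation. A user stopping at $v$ pays at most $w_vg^{-p}$ when $z$ is the true point, and at most $w_v$ otherwise. Its expected cost is therefore at most $2w_vg^{-p}$.

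By (4), the total expected cost is at most
$$2+4\beta^d\,\theta g^{-p}\,(L+1)\,(n/t)^{\max\{0,\,1-p/d\}} .$$
Since $\theta=\tilde O(t)$ and $\theta_0\ge t$, we have $\theta g^{-p}=\tilde O(t^{d/(d+p)})$. The expected cost is $\tilde O(T(n,t))$. ∎
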